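# Hard Causal Bandits Are Rare: A Volume Law for Regret with Causal Background Knowledge

Claude

*Autonomous unpublished manuscript*

## Abstract

We study causal bandits in which the distribution of the reward's parents under each intervention is known. With $m$ parent configurations, the worst-case regret over $T$ rounds is of order $\sqrt{mT}$. We determine on how many reward mechanisms this price, or any smaller one, has to be paid. For every causal model and any number of interventions, one prior-free algorithm has regret
$$\tilde O\Big(\min\Big\{m/\delta,\ \ m+\sqrt{T\log(1/\delta)},\ \ \sqrt{mT}\Big\}\Big)$$
outside a set of mean reward vectors of volume $\delta$, simultaneously for all $\delta$. A lower bound matches this up to logarithmic factors. The upper bound comes from a geometric inequality that controls average regret by the growth in volume of a set of mechanisms when the set is thickened. No gap between interventions is assumed. We also show that causal Thompson Sampling has Bayesian regret $O(m\log^3T)$ under its own priors, whereas methods that ignore the realized parents can suffer $\Omega(m\sqrt T)$.

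## 1 INTRODUCTION

A bandit learner repeatedly chooses an action and tries to earn almost as much as the best action would. In marketing or medicine an action often sets many variables at once, so there are too many actions to try each one. Causal knowledge can remove this obstacle (Lattimore et al., 2016).

Lu, Meisami, Tewari and Yan (2020) identified the knowledge that suffices. Suppose the learner knows the table $P(\mathrm{Pa}_Y\mid a)$, which gives the law of the reward's parents under each intervention $a$, and observes the parents after acting. If the parents have $m$ configurations, the causal UCB and causal Thompson Sampling (C-TS) algorithms have regret $\tilde O(\sqrt{mT})$, however many interventions there are. This is optimal in the worst case.

The worst case, however, consists of about $m$ quantities tuned to be nearly tied. An advertiser's click rates are not chosen that way, and Lu et al. observed regret that grew more slowly with $m$ than their bound. We ask what causal background knowledge delivers on the *other* mechanisms: how large can the set be on which regret exceeds a given level?

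Gap-dependent bounds do not answer this question. When interventions are numerous, the rows of the table can fill out a curved body. The gap between the two best interventions is then arbitrarily small for *every* mechanism. For linear bandits, such a body forces regret of order $\sqrt T$ even on average. We show that observing the parents changes this for every table.

### 1.1 OUR CONTRIBUTIONS

We analyze a causal experimental design algorithm (C-ED) whose only input is the table. Theorem 1 shows that its average regret over any compact set $E\subseteq[0,1]^m$ of mean reward vectors is, up to logarithmic factors, at most
$$\inf_{\varepsilon>0}\Big\{\varepsilon T+\frac1\varepsilon\log\frac{|E+[0,\varepsilon]^m|}{|E|}\Big\},$$
where $|\cdot|$ is volume. The table does not appear in this bound. For a regular set, the limit $\varepsilon\to0$ is a surface-to-volume ratio.

The same analysis gives regret $\tilde O(m+\sqrt{sT})$ under any prior whose entropy is $s$ below the maximum. It also gives the volume law in the abstract. Roughly, once $sT\gg m^2$, the mechanisms that are as hard as an $s$-armed bandit occupy volume at most $e^{-s}$. Theorem 3 shows that all three regimes of the law are necessary.

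Theorem 2 improves the Bayesian regret bound of the unmodified C-TS algorithm from $\tilde O(\sqrt{mT})$ to $O(m\log^3T)$. For the Beta prior this is optimal within one logarithm (Theorem 4). Theorem 5 shows that the realized parents are essential: without them the average regret can be $\Omega(m\sqrt T)$.

### 1.2 RELATED WORK

For the model of Lu et al. (2020), Bilodeau et al. (2022) and Liu et al. (2024) study adaptation when the causal assumption may fail. Liu et al. also obtain gap-dependent bounds by a reduction to linear bandits. Eldowa et al. (2024) bound regret by an information capacity of the table, and a recent preprint (arXiv:2612.48989) combines adversarial and gap-dependent guarantees. Elahi et al. (2026) prove $\sqrt T$ Bayesian bounds when the tables are unknown. Taken uniformly over tables, these guarantees remain of order at least $\sqrt T$.

For ordinary bandits with a smooth prior, the optimal Bayesian regret is of order $\log^2T$ (Lai, 1987). Atsidakou et al. (2023) prove finite-time versions by integrating gap-dependent bounds. For linear bandits on a sphere, Bayesian regret is of order $\sqrt T$ (Rusmevichientong and Tsitsiklis, 2010), and Theorem 5 adapts this phenomenon. The bounds of Russo and Van Roy (2016) grow with the entropy of the optimal action. Ours grow with the entropy that the prior *lacks*.

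Our viewpoint is that of smoothed analysis (Spielman and Teng, 2004), and one lower bound uses an isolation argument as in Beier and Vöcking (2006). Kannan et al. (2018) perturb the contexts of a bandit problem, whereas we leave the table arbitrary. A qualitative ancestor of the volume law is the fact that a convex function has an $s$-dimensional subdifferential only on a set of codimension at least $s$ (Anderson and Klee, 1952).

C-ED follows the idea of Wagenmaker et al. (2021), who balance estimated regret against a Gaussian width. Our contribution is the bound on the value of such a design. It combines the interpolation proof of the Sudakov–Fernique inequality (Chatterjee, 2005) and hypercontractivity (Nelson, 1973) with a volume-expanding flow.

## 2 PROBLEM SETUP

Label the parent configurations by $[m]$. The learner knows a finite set $\mathcal A$ of interventions and the **table** $P_a(i)=P(\mathrm{Pa}_Y=i\mid a)$. In round $t$ it picks $a_t$ and observes $Z_t\sim P_{a_t}$ and a reward $Y_t$. Given $Z_t=i$, the reward is drawn independently from an unknown law with mean $\theta_i$. Rewards lie in $[0,1]$, except in the Gaussian case of Theorem 2. The laws may depend on $\theta$ in any measurable way.

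Write
$$\mathcal K=\mathrm{conv}\{P_a:a\in\mathcal A\},\qquad h(\theta)=\max_{x\in\mathcal K}\langle x,\theta\rangle,\qquad \Delta_\theta(x)=h(\theta)-\langle x,\theta\rangle .$$
The function $h$ is convex, nondecreasing in each coordinate, and 1-Lipschitz in the supremum norm.

**Regret:** $R_T(\theta)=\mathbb E\sum_{t\le T}\Delta_\theta(P_{a_t})$, where $\theta$ is fixed.

**Bayesian Regret:** $BR_T(Q)=\mathbb E_{\theta\sim Q}R_T(\theta)$.

Throughout, $T\ge2$, the letters $c,C$ denote positive absolute constants, and $\xi\sim N(0,I_m)$. The notation $\tilde O$ hides powers of $\log T$. Ties are broken by a fixed measurable rule.

## 3 CAUSAL BANDIT ALGORITHMS

### 3.1 CAUSAL EXPERIMENTAL DESIGN (C-ED)

Suppose we play for $n$ rounds so that the parents have law $p\in\mathcal K$. We model the resulting estimation error by the random vector
$$\eta_{n,p}(i)=\frac{\xi_i}{\sqrt{1+np_i}}+\frac{8\log n}{1+np_i},$$
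and define
$$J_{n,\lambda}(\theta,p)=\mathbb E\,h(\theta+\lambda\eta_{n,p})-\langle p,\theta\rangle .$$
This is the regret of $p$ plus the amount by which the error inflates the optimal value. It is convex in $p$. Indeed, the first term is convex and nondecreasing in the means and standard deviations of $\eta_{n,p}$, and these are convex in $p$.

> **Algorithm 1: C-ED**
>
> **Input:** the table. **Initialization:** $\hat\theta^{0}=0$.
>
> **For** $j=1,2,\dots$, with $n=2^j$:
> 1. Choose $p^j\in\arg\min_{p\in\mathcal K}J_{n,200}(\hat\theta^{j-1},p)$.
> 2. Find a distribution $\pi$ on $\mathcal A$ with $\sum_a\pi(a)P_a=p^j$, and play $n$ independent draws from $\pi$.
> 3. Let $\hat\theta^j_i$ be the average reward over the rounds of this batch with $Z_t=i$, or $0$ if there are none.

For a prior $Q$ on $[0,1]^m$ with density $q$ and support $E$, define its **entropy deficit at scale** $\varepsilon$ by
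$$D_\varepsilon(Q)=\log\big|E+[0,\varepsilon]^m\big|+\int q\log q .$$
If $Q$ is uniform on $E$, this is the logarithm of the volume ratio in Section 1.1.

**Theorem 1 (Regret Bound for C-ED).** *For every table, every such $Q$ and every $\varepsilon>0$, C-ED satisfies*
$$BR_T(Q)\le C\Big(\varepsilon T+\frac{D_\varepsilon(Q)}{\varepsilon}\log^3T\Big).$$

The algorithm does not know $Q$, $\varepsilon$ or $T$. The proof bounds $R_T(\theta)$ through a function $W_n(\theta)$ that measures the sensitivity of the optimal value to noise. It then constructs a map that moves each coordinate by at most $\varepsilon$ and has Jacobian exponential in $W_n$. A set on which $W_n$ is large must therefore grow quickly when thickened.

To treat priors without densities, cut $[0,1]^m$ into cubes of side $1/T$. Let $H_T(Q)$ be the Shannon entropy of the cube containing $\theta\sim Q$, and put $s(Q)=m\log T-H_T(Q)$. Also define
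$$\Lambda(m,T,\delta)=\min\Big\{m/\delta,\ \ m+\sqrt{T\log(1/\delta)},\ \ \sqrt{mT}\Big\}.$$

**Corollary 1 (Volume Law).** *For every table, C-ED has the following properties.*

*(a) If $Q$ is uniform on a cube of side $\sigma$, then $BR_T(Q)\le C(m/\sigma)\log^3T$.*

*(b) For every prior $Q$ on $[0,1]^m$,*
$$BR_T(Q)\le C\big(m\log^3T+\sqrt{s(Q)\,T}\,\log T\big).$$

*(c) For every $\delta\in(0,1)$,*
$$\big|\{\theta\in[0,1]^m:R_T(\theta)>C\Lambda(m,T,\delta)\log^3T\}\big|\le\delta .$$

**Remark:** Draw $\theta$ uniformly, and let an adversary who sees $\theta$ and the table overwrite any $r$ coordinates. The original cube is determined by the new one, the $r$ positions and their old discretized values. Hence $s(Q)\le r\log(mT)$, and the regret is $\tilde O(m+\sqrt{rT})$. The coefficient of $\sqrt T$ counts only the tuned coordinates.

### 3.2 CAUSAL TS (C-TS)

C-TS draws $\tilde\theta$ from the posterior and plays an action maximizing $\langle P_a,\tilde\theta\rangle$. Lu et al. (2020) give two versions. The first has independent $\mathrm{Beta}(1,1)$ priors and replaces each reward by a Bernoulli trial with that mean. The second has independent $N(0,1)$ priors, and we take its rewards to be $N(\theta_i,1)$.

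**Theorem 2 (Bayesian Regret Bound for C-TS).** *For every table, each version of C-TS satisfies $BR_T(Q)\le Cm\log^3T$, where $Q$ is its own prior.*

## 4 LOWER BOUNDS

In this section rewards are Bernoulli. Policies may know the table, the horizon, the prior and $\delta$. First, the volume law cannot be improved beyond logarithmic factors.

**Theorem 3 (Lower Bound for the Volume Law).** *For all $2\le m\le T$ and $0<\delta\le c$, there is a table on which every policy satisfies*
$$\big|\{\theta\in[0,1]^m:R_T(\theta)\ge c\,\Lambda(m,T,\delta)/\log^{3/2}T\}\big|>\delta .$$

The term $m/\delta$ comes from a table whose interventions are the words of an error-correcting code. The other terms come from independent two-armed problems. Those problems also show that Corollary 1(a) and the Beta case of Theorem 2 lose at most one logarithm for large $T$.

**Theorem 4 (Lower Bound for Smooth Priors).** *Let $m$ be even, let $\sigma\le1$, and suppose $T\sigma^2\ge32m$. Let $Q$ be uniform on the central cube of side $\sigma$. There is a table on which every policy satisfies*
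$$BR_T(Q)\ge c\,\frac m\sigma\log^2\frac{T\sigma^2}{32m}.$$

Finally, knowing the table is not enough. The next result applies to every method that treats the problem as a linear bandit with features $P_a$. This includes CL-UCB and CL-TS of Lu et al. (2020) with indicator features.

**Theorem 5 (Lower Bound for Methods That Ignore the Parents).** *Let $m$ be a multiple of 3, let $T\ge m^2$, and let $Q$ be uniform on $[0,1]^m$. There is a table on which every policy that does not use $Z_1,Z_2,\dots$ satisfies $BR_T(Q)\ge cm\sqrt T$.*

## 5 DISCUSSION & FUTURE WORK

With a known table and observed parents, a typical reward mechanism costs only a polylogarithmic amount per parent configuration. At long horizons, the worst-case rate $\sqrt{mT}$ requires tuning a number of parameters comparable to $m$, up to logarithmic factors. This holds for every intervention set.

**Logarithms and computation:** For the uniform prior, the optimal regret on the hardest table lies between $m\log^2T$ and $m\log^3T$ for large $T$. We have not closed this gap. We have also not optimized the constants of C-ED, analyzed approximate solutions of its convex program, or tested it empirically.

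**Unknown tables:** When upstream mechanisms must also be learned, the mean reward is multilinear in the unknown parameters. It would be useful to know whether the volume law persists with $m$ replaced by their total number.

## A Proof for Theorems

Both upper bounds rest on the same two lemmas, which we prove first.

### A.1 The Sensitivity Function

For an integer $n\ge1$, define
$$\rho=\frac1{\sqrt{4\log(n+1)}},\qquad \phi(y)=\frac{1600}{\rho}\int_0^y\frac{du}{\sqrt{1+nu}},\qquad \Psi_n=\int_0^1\phi'(u)^2du=\frac{3200^2\log^2(n+1)}n,$$
and
$$W_n(\theta)=\mathbb E\max_{x\in\mathcal K}\Big[\langle x,\theta\rangle+\sum_i\xi_i\phi(x_i)\Big]-h(\theta).$$
The function $W_n$ is nonnegative and 2-Lipschitz in the supremum norm. Cauchy–Schwarz gives $\phi(y)^2\le y\Psi_n$. Hence $\sum_i\phi(x_i)^2\le\Psi_n$ on $\mathcal K$, and
$$W_n(\theta)\le\sqrt{m\Psi_n}. \tag{1}$$

**Lemma 1.** *(a) For every compact $E\subset\mathbb R^m$ and every $\varepsilon>0$,*
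$$\int_E\exp\Big(\frac{2\varepsilon\,(W_n(\theta)-\varepsilon)}{\Psi_n}\Big)d\theta\le\big|E+[0,\varepsilon]^m\big| .$$
*(b) If $\theta$ has independent coordinates with densities at most 1, then $\mathbb EW_n(\theta)\le m\Psi_n/2$.*

*Proof.* Fix a finite set $F\subseteq\mathcal K$ and $\beta>0$. For $\lambda\in[0,1]$, put
$$U_\lambda(\theta)=\frac1\beta\,\mathbb E\log\sum_{x\in F}\exp\Big(\beta\Big[\langle x,\theta\rangle+\lambda\sum_i\xi_i\phi(x_i)\Big]\Big).$$
By Jensen's inequality, $U_1-U_0\ge0$. This difference converges pointwise to $W_n$ as $F$ becomes dense and $\beta^{-1}\log\#F\to0$. By Fatou's lemma, it suffices to prove both claims for $U_1-U_0$.

Let $G$ be the probability distribution on $F$ proportional to the summands. Define $\psi(y)=\int_0^y\phi'(u)^2du$ and the vector field
$$v_\lambda(\theta)_i=\mathbb E\,\mathbb E_G\,\psi(x_i)\in[0,\Psi_n].$$
Cauchy–Schwarz gives $(\phi(y)-\phi(y'))^2\le(y-y')(\psi(y)-\psi(y'))$. We apply this to two independent draws from $G$, after Gaussian integration by parts:
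$$\partial_\lambda U_\lambda=\lambda\beta\sum_i\mathbb E\,\mathrm{Var}_G\,\phi(x_i)\le\lambda\beta\sum_i\mathbb E\,\mathrm{Cov}_G\big(x_i,\psi(x_i)\big)=\lambda\,\mathrm{div}\,v_\lambda . \tag{2}$$

Each term $\partial_i(v_\lambda)_i$ is nonnegative, and its integral over $\theta_i\in\mathbb R$ is at most $\Psi_n$. Under the assumption of (b), it follows that $\mathbb E\,\mathrm{div}\,v_\lambda\le m\Psi_n$. Integrating (2) over $\lambda$ proves (b).

For (a), let $\gamma=2\varepsilon/\Psi_n$ and solve
$$\dot\theta(s)=\gamma(1-s)\,v_{1-s}(\theta(s)),\qquad\theta(0)=\theta,\qquad s\in[0,1].$$
The field is smooth and bounded, with bounded derivatives. Thus $\Phi(\theta)=\theta(1)$ is a diffeomorphism, and $\Phi(\theta)-\theta\in[0,\varepsilon]^m$.

The gradient $\nabla U_\lambda$ is a probability vector and $\dot\theta(s)\ge0$. Therefore
$$\frac d{ds}U_{1-s}(\theta(s))\ge-(\partial_\lambda U)_{1-s}(\theta(s)),\qquad U_0(\Phi(\theta))\le U_0(\theta)+\varepsilon .$$
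Liouville's formula and (2) now give
$$\log\det D\Phi(\theta)=\gamma\int_0^1(1-s)\,\mathrm{div}\,v_{1-s}(\theta(s))\,ds\ge\gamma\big[U_1(\theta)-U_0(\Phi(\theta))\big]\ge\gamma\big[U_1(\theta)-U_0(\theta)-\varepsilon\big].$$
Exponentiate and integrate over $E$. Since $\Phi(E)\subseteq E+[0,\varepsilon]^m$, claim (a) follows. ∎

**Lemma 2.** *Let $f:\mathbb R^m\to\mathcal K$ be measurable, with each $f_i$ nondecreasing in the $i$th argument. Put $p=\mathbb Ef(\xi)$. Then, for every $\theta$,*
$$800\sum_i\frac{\mathbb E[\xi_if_i(\xi)]}{\sqrt{1+np_i}}\le\Delta_\theta(p)+W_n(\theta)+\frac{1600m}n .$$

*Proof.* Let $\mathsf T_rg(z)=\mathbb Eg(rz+\sqrt{1-r^2}\,\xi)$ be the Ornstein–Uhlenbeck operator. Nelson's inequality states that $\|\mathsf T_rg\|_2\le\|g\|_{1+r^2}$ under the standard Gaussian measure. For $0\le g\le1$ it implies
$$\|\mathsf T_rg\|_2\le(\mathbb Eg)^{1-r^2}. \tag{3}$$

Set $X=\mathsf T_\rho f$ and $c_i=\mathbb E[\xi_if_i(\xi)]$. The vector $X(\xi)$ lies in $\mathcal K$ and has mean $p$. Using it in the definition of $W_n$ gives
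$$W_n(\theta)+\Delta_\theta(p)\ge\sum_i\mathbb E[\xi_i\phi(X_i)]=\sum_i\mathbb E[\phi'(X_i)\,\partial_iX_i].$$
Here $\partial_iX_i\ge0$ and $\mathbb E\,\partial_iX_i=\rho c_i$. In particular, every term is nonnegative. The coordinates with $c_i<2/n$ contribute at most $1600m/n$ to the left side of the lemma.

Suppose $c_i\ge2/n$. Then $p_i\ge\mathbb Ef_i^2\ge c_i^2\ge n^{-2}$, so (3) gives
$$\|X_i\|_2\le p_i\,n^{2\rho^2}\le\sqrt e\,p_i .$$
Let $g=\partial_i\mathsf T_{1/\sqrt2}f_i$. Then $g(z)=\mathbb E[\xi_if_i((z+\xi)/\sqrt2)]\in[0,1]$ and $\mathbb Eg=c_i/\sqrt2\ge1/n$. With $r=\sqrt2\rho<1$ we have $\partial_iX_i=r\,\mathsf T_rg$, so (3) gives
$$\|\partial_iX_i\|_2\le\rho c_i\,n^{2\rho^2}\le\sqrt e\,\rho c_i .$$

Consider the probability measure with Gaussian density $\partial_iX_i/(\rho c_i)$. By Cauchy–Schwarz, the mean of $X_i$ under it is at most $ep_i$. Since $\phi'$ is convex and decreasing, Jensen's inequality yields
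$$\mathbb E[\phi'(X_i)\,\partial_iX_i]\ge\rho c_i\,\phi'(ep_i)\ge\frac{800\,c_i}{\sqrt{1+np_i}} .$$
Summing over $i$ completes the proof. ∎

### A.2 Proof of Theorem 1 (C-ED)

Fix $\theta$ and write $\Delta=\Delta_\theta$. Put
$$S_{n,\lambda}(p)=\mathbb Eh(\theta+\lambda\eta_{n,p})-h(\theta),$$
so that $J_{n,\lambda}(\theta,p)=S_{n,\lambda}(p)+\Delta(p)$. As a function of $\lambda\ge0$, the quantity $S_{n,\lambda}(p)$ is nonnegative, convex, and zero at zero. Hence $S_{n,\lambda}(p)/\lambda$ is nondecreasing.

**Step 1: a good design exists.** Let $x(\vartheta)$ be a row of the table that is optimal for $\vartheta$. Comparing the optimality conditions at two points shows that $x(\vartheta)_i$ is nondecreasing in $\vartheta_i$.

The map $p\mapsto\mathbb E\,x(\theta+400\eta_{n,p})$ sends $\mathcal K$ to itself. It is continuous, because the law of $\eta_{n,p}$ is continuous in total variation. By Brouwer's theorem it has a fixed point $p$. With $f(\xi)=x(\theta+400\eta_{n,p})$ we have $\mathbb Ef=p$, and so
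$$J_{n,400}(\theta,p)=400\,\mathbb E\langle f(\xi),\eta_{n,p}\rangle\le400\sum_i\frac{\mathbb E[\xi_if_i]}{\sqrt{1+np_i}}+\frac{3200\,m\log n}n .$$
Apply Lemma 2, use $\Delta(p)\le J_{n,400}(\theta,p)$, and rearrange. For $n\ge2$ this gives
$$J_n^*:=\min_{p\in\mathcal K}J_{n,400}(\theta,p)\le W_n(\theta)+\frac{Cm\log n}n . \tag{4}$$

**Step 2: the algorithm finds a good design.** Define
$$e^j=\hat\theta^j-\theta,\qquad d_j=h(\theta+2e^j)+h(\theta-2e^j)-2h(\theta)\in[0,4].$$
For $x,p\in\mathcal K$ we have $\langle x,\theta\pm2e^j\rangle+\langle p,\theta\mp2e^j\rangle\le2h(\theta)+d_j$. Thus $2|\langle x-p,e^j\rangle|\le\Delta(x)+\Delta(p)+d_j$, which implies
$$\tfrac12\Delta(p)-2\Delta(x)-\tfrac12d_j\le\langle x-p,\hat\theta^j\rangle\le\tfrac32\Delta(p)-\tfrac12\Delta(x)+\tfrac12d_j .$$
Add $200\langle x,\eta_{n,p}\rangle$, maximize over $x$, and average over $\xi$. For $b>0$ we have $\mathbb E\max_x[\lambda\langle x,\eta_{n,p}\rangle-b\Delta(x)]=b\,S_{n,\lambda/b}(p)$. Therefore
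$$\tfrac12J_{n,100}(\theta,p)-\tfrac12d_j\le J_{n,200}(\hat\theta^j,p)\le\tfrac32J_{n,400}(\theta,p)+\tfrac12d_j .$$
Use this with $j-1$ in place of $j$ and with $n=2^j$. The choice of $p^j$ gives
$$J_{n,100}(\theta,p^j)\le3J_n^*+2d_{j-1}. \tag{5}$$

**Step 3: a good design gives a good estimate.** Condition on the history before batch $j$, and write $p=p^j$ and $n=2^j$. Call $i$ *heavy* if $np_i\ge8\log n$. By a Chernoff bound, with probability at least $1-m/n$ every heavy $i$ occurs $N_i\ge np_i/2$ times in the batch. Condition on such counts. The errors $e_i^j$ are then independent.

A centered variable in $[-1,1]$ is dominated in convex order by a random sign. A random sign is dominated by $\sqrt{\pi/2}\,\xi_1$, since it is the conditional mean of that variable given its sign. Hence, for heavy $i$, both $e_i^j$ and $-e_i^j$ are dominated by a centered Gaussian of variance
$$\frac\pi{2N_i}\le\frac9{1+np_i}.$$
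For the other coordinates, $|e^j_i|\le1\le24\log n/(1+np_i)$.

Monotonicity and convexity of $h$, applied one coordinate at a time, show that the conditional mean of $h(\theta\pm2e^j)$ is at most $\mathbb Eh(\theta+6\eta_{n,p})$. Removing the conditioning on the counts, we obtain
$$\mathbb E[2d_j\mid\text{past}]\le4S_{n,6}(p)+\frac{8m}n\le\frac14J_{n,100}(\theta,p)+\frac{8m}n . \tag{6}$$

**Step 4: summing over batches.** Let $b_j=2^j\,\mathbb EJ_{2^j,100}(\theta,p^j)$ and $b_0=0$. The regret of batch $j$ is at most $b_j$. By (5), (6) and $d_0\le4$,
$$b_j\le3\cdot2^jJ^*_{2^j}+\tfrac12b_{j-1}+16m .$$
The first $L=\lceil\log_2T\rceil$ batches cover the horizon and have total length at most $4T$. Sum the recursion and apply (4). For every $\theta$,
$$R_T(\theta)\le6\sum_{j=1}^L2^j\,W_{2^j}(\theta)+Cm\log^2T . \tag{7}$$

**Step 5: averaging.** Let $\gamma=2\varepsilon/\Psi_n$. Jensen's inequality and Lemma 1(a) give
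$$\mathbb E_Q\big[\gamma(W_n-\varepsilon)-\log q\big]\le\log\big|E+[0,\varepsilon]^m\big|,$$
that is,
$$\mathbb E_QW_n\le\varepsilon+\frac{\Psi_nD_\varepsilon(Q)}{2\varepsilon}. \tag{8}$$
Insert (8) in (7) and use $\sum_{j\le L}2^j\Psi_{2^j}\le C\log^3T$.

It remains to absorb the term $Cm\log^2T$. The theorem is trivial for $\varepsilon>1$. For $\varepsilon\le1$, the bounds $\int q\log q\ge-\log|E|$ and $|E|\le1$, together with the Brunn–Minkowski inequality, give $D_\varepsilon(Q)\ge m\log(1+\varepsilon)\ge m\varepsilon/2$. This absorbs the term. ∎

### A.3 Proof of Corollary 1

(a) Here $D_\varepsilon(Q)=m\log(1+\varepsilon/\sigma)\le m\varepsilon/\sigma$. Let $\varepsilon\to0$ in Theorem 1.

(b) Obtain $Q'$ from $Q$ by spreading the mass of each grid cube uniformly over that cube. Its density satisfies $\int q'\log q'=s(Q)$, so $D_\varepsilon(Q')\le m\varepsilon+s(Q)$. Optimize (8) over $\varepsilon$ and use the Lipschitz property of $W_n$:
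$$\mathbb E_QW_n\le\frac{m\Psi_n}2+\sqrt{2s(Q)\Psi_n}+\frac2T .$$
The claim follows from (7).

(c) We treat the three terms of $\Lambda$ in turn. The first follows from (a) with $\sigma=1$ and Markov's inequality.

For the second, suppose $\{R_T>x\}$ has volume greater than $\delta$, and let $Q$ be uniform on it. Each grid cube has $Q$-mass at most $T^{-m}/\delta$, so $s(Q)\le\log(1/\delta)$. Since $x<BR_T(Q)$, part (b) bounds $x$.

For the third, (1), (7) and $R_T\le T$ give $R_T(\theta)\le C\sqrt{mT}\log T$ for every $\theta$. ∎

### A.4 Proof of Theorem 2 (C-TS)

In the Beta case, regard the Bernoulli trials as the rewards. Let $\mathbb E_t$ denote expectation given the history before round $t$, and let $N_i(t)$ count the earlier rounds with $Z=i$. Put $\nu_i(t)=N_i(t)+2$ in the Beta case and $\nu_i(t)=N_i(t)+1$ in the Gaussian case. The posterior is a product distribution, whose mean we call $\mu(t)$.

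With $x(\cdot)$ as in Section A.2, define
$$p(t)=\mathbb E_t\,x(\theta),\qquad\Gamma_i(t)=\mathbb E_t\big[x(\theta)_i\,(\theta_i-\mu_i(t))\big].$$
Then $p(t)$ is the conditional law of $Z_t$. Monotonicity of $x(\theta)_i$ in $\theta_i$ gives $\Gamma_i(t)\ge0$. The Bayesian regret of round $t$ is
$$r_t=\mathbb E\,\Delta_\theta(p(t))=\sum_i\mathbb E\,\Gamma_i(t).$$

**Step 1: one round.** Write the posterior draw as $\tilde\theta_i=\chi_i(\xi_i)$, with each $\chi_i$ increasing, and let $f(\xi)=x(\tilde\theta)$. We claim that
$$\sqrt{\nu_i(t)}\,\Gamma_i(t)\le\mathbb E_t[\xi_if_i(\xi)]. \tag{9}$$
In the Gaussian case this is an equality.

In the Beta case we use a standard Stein-kernel comparison (compare Nourdin et al., 2014). Let $V=\sqrt{\nu_i}(\tilde\theta_i-\mu_i)$. Integration by parts gives $\mathbb E_t[VF(V)]=\mathbb E_t[\tilde\theta_i(1-\tilde\theta_i)F'(V)]$. Let $\zeta$ be an independent standard Gaussian. For smooth convex $F$ with bounded derivatives, and $V_s=\sqrt s\,V+\sqrt{1-s}\,\zeta$,
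$$\frac d{ds}\mathbb E_tF(V_s)=\tfrac12\mathbb E_t\big[(\tilde\theta_i(1-\tilde\theta_i)-1)F''(V_s)\big]\le0 .$$
By approximation, $\mathbb E_t(V-y)_+\le\mathbb E(\zeta-y)_+$ for every $y$. Hence
$$\mathbb E_t[V\mathbf 1\{\xi_i>y\}]\le y\,\mathbb P(\xi_i>y)+\mathbb E_t(V-y)_+\le\mathbb E[\xi_i\mathbf 1\{\xi_i>y\}].$$
The function $\mathbb E_t[f_i\mid\xi_i]$ is nondecreasing, so it is a constant plus a nonnegative mixture of these indicators. This proves (9).

Apply Lemma 2 with $n=t$ at the true $\theta$, take expectations, and use Lemma 1(b):
$$800\sum_i\mathbb E\frac{\sqrt{\nu_i(t)}\,\Gamma_i(t)}{\sqrt{1+tp_i(t)}}\le r_t+\frac{Cm\log^2(t+1)}t . \tag{10}$$

**Step 2: comparison with earlier rounds.** The increment of $\nu_i(t)(\theta_i-\mu_i(t))$ is $\mathbf 1\{Z_t=i\}(\theta_i-Y_t)$. It has mean zero given $\theta$ and the past. It follows that $\nu_i(t)\Gamma_i(t)$ is a nonnegative martingale.

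Call round $t$ *bad for* $i$ if $t=1$ or $\sum_{u<t}p_i(u)>3\nu_i(t)$, and *good* otherwise. For $t\ge2$, the interval $[t/2,t)$ contains at least $t/3$ integers. If $t$ is good, Markov's inequality shows that at least $t/6$ of them satisfy $p_i(u)\le18\nu_i(t)/t$. For each such $u$ we have $1+up_i(u)\le19\nu_i(t)$ and $\nu_i(u)\le\nu_i(t)$. Thus
$$\frac{\mathbf 1\{t\text{ good for }i\}}{\nu_i(t)}\le\frac{27}t\sum_{t/2\le u<t}\frac1{\sqrt{\nu_i(u)(1+up_i(u))}} .$$
Multiply by $\nu_i(t)\Gamma_i(t)$, take expectations, and use the martingale property. Then sum over $i$ and $t$. Since $\sum_{u<t\le2u}1/t\le1$, inequality (10) gives
$$\sum_{i,t}\mathbb E\big[\Gamma_i(t)\mathbf 1\{t\text{ good for }i\}\big]\le\tfrac{27}{800}BR_T(Q)+Cm\log^3T .$$

**Step 3: bad rounds.** The process $\exp\big((1-e^{-1})\sum_{u<t}p_i(u)-N_i(t)\big)$ is a supermartingale. By Ville's inequality, the probability that some round $t\ge2$ with $N_i(t)=k$ is bad is at most $e^{k-1.8(k+1)}$. For each $k$, at most one round has both $N_i(t)=k$ and $Z_t=i$. Therefore
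$$\mathbb E\sum_tp_i(t)\mathbf 1\{t\text{ bad for }i\}\le1+\sum_{k\ge0}e^{k-1.8(k+1)}\le2 .$$
Let $y=\sqrt{2\log T}$. By (9),
$$\Gamma_i(t)\le y\,p_i(t)+\mathbb E(\xi_i-y)_+\le y\,p_i(t)+1/T .$$
Bad rounds thus contribute at most $m(2y+1)$ in total. Adding Step 2 and rearranging proves the theorem. ∎

### A.5 Proof of Theorem 3

The lower bounds use the chain rule for relative entropy and the bound $\mathrm{kl}(p,q)\le(p-q)^2/(q(1-q))$. They also use the Bretagnolle–Huber inequality (Lattimore and Szepesvári, 2020, Theorem 14.2):
$$\mathbb P(A)+\mathbb P'(A^c)\ge\tfrac12\exp(-\mathrm{KL}(\mathbb P,\mathbb P')). \tag{11}$$

For $M\le m/2$ and $\mathcal A\subseteq\{0,1\}^M$, the **pair table** is defined by $Z=(U,a_U)$, where $U$ is uniform on $[M]$. The remaining configurations never occur, so volumes may be computed in $[0,1]^{2M}$.

**Independent pairs.** Take $\mathcal A=\{0,1\}^M$. Let $M\le n\le T$ and $\varepsilon=\frac1{16}\sqrt{M/n}$. Call pair $u$ *close* if
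$$\theta_{u,0}\in[3/8,5/8]\quad\text{and}\quad\varepsilon\le|\theta_{u,1}-\theta_{u,0}|\le2\varepsilon .$$
This event has volume $\varepsilon/2$.

Reflecting $\theta_{u,1}$ about $\theta_{u,0}$ preserves volume and closeness, and reverses the best choice of $a_u$. Over $n$ rounds, the relative entropy between the two instances is at most $\frac nM\cdot\frac{16}3(4\varepsilon)^2=\frac13$. Apply (11) to the event that $a_u=1$ in at least half the rounds. The expected numbers of wrong choices of $a_u$ in the two instances then sum to at least $n/6$.

Let $F(\theta)\in[0,1]$ be the expected number of wrong choices at close pairs in the first $n$ rounds, divided by $nM$. Then $R_T\ge n\varepsilon F$. We draw two conclusions.

(i) Take $n=M=\lfloor m/2\rfloor$. The average of $F$ is at least $1/384$. Hence $R_T\ge cm$ on a set of volume at least $1/768$.

(ii) Take $n=T$. On the set where all pairs are close, the average of $F$ is at least $1/12$. Hence $R_T\ge c\sqrt{MT}$ on a set of volume at least $\frac1{24}(\varepsilon/2)^M>T^{-11M}$.

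**A code.** Let $M=\lfloor m/2\rfloor$ and $d=2M$. Let $\mathcal A$ be a maximal binary linear code with minimum distance greater than $M/4$. By maximality, the Hamming balls of radius $M/4$ around its words cover $\{0,1\}^M$. Each ball has at most $2^{5M/6}$ points, so the code has at least $2^{d/12}$ words. We prove the following.

(iii) If $T^{-1/2}\le\varepsilon\le1/d$, then $R_T\ge c/(\varepsilon\log m)$ on a set of volume at least $\varepsilon d/800$.

Put $B=200\log(8d)$ and
$$\Omega=\Big\{\theta\in(0,1)^d:\ \frac1d\sum_i\frac1{\theta_i(1-\theta_i)}\le B\Big\}.$$
This set is convex, invariant under permutations, and contains $[0.01,0.99]^d$. It also satisfies $|\Omega|\ge1/2$. Indeed, with probability at least $3/4$ all coordinates lie in $[\frac1{8d},1-\frac1{8d}]$. The integral of $1/(y(1-y))$ over that interval is at most $2\log(8d)$, and Markov's inequality applies.

Let $\tau=\varepsilon/3200$ and $n=\lceil1/(B\varepsilon^2)\rceil\le T$. Let $K_a$ be the set of $\theta\in\Omega$ at which $a$ beats every other action by more than $\tau$ and $R_T(\theta)<c_1n\tau$.

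Two points of $\Omega$ within supremum distance $\varepsilon$ have $n$-round relative entropy at most $2nB\varepsilon^2\le C$. Apply (11) to the event that $a$ is played in at least half of these rounds. For a small enough absolute constant $c_1$, the two points cannot lie in $K_a$ and $K_b$ with $a\ne b$. Thus the sets $K_a+(-\varepsilon/2,\varepsilon/2)^d$ are disjoint. By convexity, they lie in the dilation of $\Omega$ by the factor $1+1.03\varepsilon$ about the center of the cube.

Translation by a codeword permutes the coordinates and acts transitively on $\mathcal A$. All actions therefore have optimality regions of equal volume, so $|K_a|\le2^{-d/12}$. By Brunn–Minkowski, thickening $K_a$ multiplies its volume by at least $(1+2^{1/12}\varepsilon)^d$. Consequently
$$\sum_a|K_a|\le|\Omega|\Big(\frac{1+1.03\varepsilon}{1+1.05\varepsilon}\Big)^d\le|\Omega|\Big(1-\frac{\varepsilon d}{200}\Big).$$
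The part of $\Omega$ outside all the $K_a$ has volume at least $\varepsilon d/400$.

It remains to remove the near ties. Call position $u$ *tied* if the best values among actions with $a_u=0$ and with $a_u=1$ are within $\tau$. Given the other coordinates, this confines $\theta_{u,1}$ to an interval of length $2M\tau$. So the expected number of tied positions is at most $2M^2\tau$. If the two best actions are within $\tau$, then more than $M/4$ positions are tied. That event therefore has volume at most $8M\tau=\varepsilon d/800$. On what remains, $R_T\ge c_1n\tau\ge c/(\varepsilon\log m)$. This proves (iii).

**Conclusion.** Let $\delta\le1/1000$. Call a level *forced* if, on some table, every policy has at least that regret on a set of volume greater than $\delta$. By (i), the level $cm$ is forced.

Put $\varepsilon=\max\{T^{-1/2},1000\delta/d\}$. If $\varepsilon\le1/d$, then (iii) forces the level $c\min\{\sqrt T,m/\delta\}/\log T$. Otherwise $\sqrt T<m$, and (i) forces the same level. These two levels prove the theorem when $\log(1/\delta)\le11\log T$.

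In the remaining case, apply (ii) with
$$M=\min\big\{\lfloor m/2\rfloor,\ \lfloor\log(1/\delta)/(11\log T)\rfloor\big\}.$$
This forces $c\min\{\sqrt{mT},\sqrt{T\log(1/\delta)/\log T}\}$. Taking the larger of this level and $cm$ completes the proof. ∎

### A.6 Proof of Theorem 4

Use the pair table with $M=m/2$ and $\mathcal A=\{0,1\}^M$. Regret is a sum over pairs. Fix a pair $u$ and the means of all other pairs. Fix $\theta_{u,0}=v$ with $|v-\frac12|\le\sigma/8$, and let $0<y\le\sigma/8$.

Let $R_\pm$ be the regret from pair $u$ when $\theta_{u,1}=v\pm y$, and put $R=R_++R_-$. In the minus instance, configuration $(u,1)$ occurs $R_-/y$ times in expectation. The relative entropy from the minus to the plus instance is therefore at most $22yR_-$. By (11),
$$R\ge\frac{Ty}{4M}e^{-22yR}.$$
Since $ze^z\le e^{2z}$, this implies $R\ge\log(Ty^2/M)/(44y)$.

Integrate over $v$ and $y$ against the prior density $\sigma^{-2}$. Pair $u$ contributes at least
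$$\frac1{4\sigma}\int_{\sqrt{M/T}}^{\sigma/8}\frac{\log(Ty^2/M)}{44y}\,dy=\frac1{704\sigma}\log^2\frac{T\sigma^2}{32m}.$$
Summing over the $M$ pairs proves the theorem. ∎

### A.7 Proof of Theorem 5

Let $M=m/3$. An action is a vector of angles $(\alpha_1,\dots,\alpha_M)$, and
$$P_\alpha(u,j)=\frac{1+\cos(\alpha_u-2\pi j/3)}{3M},\qquad u\in[M],\ j\in\{1,2,3\}.$$
We allow all angles. Restricting them to a sufficiently fine finite grid changes the optimal value by an arbitrarily small amount, uniformly in $\theta$, so the bound passes to a finite table.

Write $\theta_{u,j}=s_u+r_u\cos(\varphi_u-2\pi j/3)$ with $r_u\ge0$. A policy that ignores $Z$ observes a Bernoulli variable with mean
$$\frac1M\sum_u\Big(s_u+\frac{r_u}2\cos(\alpha_u-\varphi_u)\Big).$$
Regret is a sum over the blocks $u$. Fix one of them.

For $w\ne u$, let $\omega_w=\min_j\min\{\theta_{w,j},1-\theta_{w,j}\}$. This variable lies in $[0,\frac12]$ and has mean $\frac18$. Hence $\sum_{w\ne u}\omega_w\ge(M-1)/16$ with probability at least $1/8$. Independently and with constant probability, $s_u\in[\frac38,\frac58]$ and $r_u\in[\frac18,\frac14]$.

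Condition on the other blocks and on $(s_u,r_u)$, with both events holding. Then $\varphi_u$ is uniform on the circle, and every action has mean reward in $[\frac1{16},\frac{15}{16}]$.

Compare $\varphi_u=\varphi$ with $\varphi_u=\varphi+\tau$, where $\tau^2=M/\sqrt T\le1$. Let $d_t$ and $d_t'$ be the circular distances from the angle $\alpha_u$ played in round $t$ to these two values. Let $A$ be the expectation of $\sum_td_t^2$ in the first instance, and $A'$ that of $\sum_td_t'^2$ in the second. The regrets from block $u$ are at least $A/(80M)$ and $A'/(80M)$.

In round $t$, the two mean rewards differ by at most $\tau(d_t+\tau)/(8M)$. The relative entropy is therefore at most
$$\frac{\tau^2}{M^2}(A+T\tau^2)=\frac A{M\sqrt T}+1 .$$
Since $d_t^2+d_t'^2\ge\tau^2/2$, one of the two sums is always at least $T\tau^2/4=M\sqrt T/4$. If $A\le M\sqrt T$, inequality (11) gives $A+A'\ge M\sqrt T/(8e^2)$. The same bound is immediate if $A>M\sqrt T$.

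Averaging over $\varphi$ and the conditioning shows that each block contributes at least $c\sqrt T$. Summing over the $M$ blocks proves the theorem. ∎
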